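# How Non-Lipschitz Is an Amplitude Modifier? Growth Laws at Noisy Inputs and the Exponents 1/9 and 1/18

Claude

*Autonomous unpublished manuscript*

**Abstract**—An amplitude modifier (AM) changes the magnitude of a short-time Fourier transform (STFT) and reuses its phase. Matsumoto et al. showed that an AM with a Lipschitz amplitude map is Lipschitz continuous exactly when it preserves zeros. This is a worst-case statement about arbitrary coefficient arrays. In use, an AM receives the STFT of a noisy signal, and its output is averaged by the synthesis operator. In this paper, we determine how much of the instability survives. Let $T$ be the time-bandwidth product and $R\in[1,\infty]$ the redundancy. For AMs that fill zeros of sufficiently high order, we prove that the Lipschitz constant of the time-domain map at a bounded signal plus complex white noise is, with high probability, of order $\sqrt{T/R}+T^{1/9}$ for the Gaussian window. For every smooth compactly supported window, it is of order $\sqrt{T/R}+T^{1/18+o(1)}$. Oversampling therefore reduces the instability but cannot remove it. The two exponents come from nearly quadruple and nearly triple zeros of the spectrogram, respectively. As an application, we show that at fixed redundancy a convolutional AM either is Lipschitz uniformly in $T$ or has sensitivity of order $\sqrt T$ at typical noisy inputs.

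**Index Terms**—Amplitude modifier, Lipschitz constant, short-time Fourier transform (STFT), spectrogram zeros, Gaussian entire function.

## I. Introduction

Modifying the magnitude of a spectrogram while keeping its phase is among the oldest designs in audio signal processing, and it remains common in deep neural networks (DNNs). Robustness certificates for such systems rest on Lipschitz bounds, as do convergence proofs for plug-and-play algorithms [3].

Matsumoto, Uchida, Yoshino, and Yatabe [1], extending [2], studied these bounds for *amplitude modifiers* (AMs),
$$\mathcal D_{\mathcal A}(Y)=\mathcal A(|Y|)\odot\operatorname{sign}(Y).\tag{1}$$
They proved that $\mathcal D_{\mathcal A}$ is Lipschitz on $\mathbb C^N$ if and only if $\mathcal A$ is Lipschitz and *zero-preserving*, i.e., $v_n=0$ implies $(\mathcal A(v))_n=0$. In that case the two maps have the same Lipschitz constant [1, Theorem 5 and Proposition 12]. They call such AMs *LipsAMs*.

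However, the obstruction is located at exact zeros, and two effects might make it harmless. First, a given coefficient of a noisy signal is almost surely nonzero. Second, the map that is actually used is
$$\mathcal D=G^{\mathsf H}\circ\mathcal D_{\mathcal A}\circ G,\tag{2}$$
where $G$ is the STFT. The derivative of the sign function has size $1/|Y|$, which is integrable around a simple zero in the time-frequency plane. One may therefore hope that a sufficiently redundant STFT makes conventional AMs stable at typical inputs.

Earlier work related to this question falls into three groups. Deterministic studies describe the poles of the phase derivative at simple zeros of an STFT [4]. Statistical studies, initiated by Flandrin [5], describe the zeros of the STFT of white noise, both for the Gaussian window [6] and for general windows [7]. The third group concerns clusters of zeros. For the Gaussian entire function, Nazarov and Sodin [8] estimated the correlations of nearby zeros, and Feng and Yao [9] found the law of the closest pair. For deterministic polynomials, Phong and Sturm [10] estimated integrals of negative powers in terms of root clusters. To our knowledge, neither the sensitivity of (2) at noisy inputs nor the tail of the integral of $1/|Y|$ has been determined.

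In this paper, we determine the exponents of both. The results are summarized in Table I. Our contributions are these:

- We show that the sensitivity of $\mathcal D$ at any input is governed by the largest local mass of the implicit mask $\mathcal A(|Y|)/|Y|$ (Proposition 5).
- We find its growth at noisy inputs, uniformly in the redundancy (Theorem 6).
- We prove that the local integral of $1/|Y|$ has tail exponent $9$ for the Gaussian window and $18$ for every smooth compactly supported window (Theorem 7).
- For convolutional AMs, we show that zero preservation remains necessary for length-independent stability after synthesis and at typical inputs (Corollary 8).

**Table I. Order of the Lipschitz constant of $\mathcal D$ at a noisy input**

| AM | Window | Fixed $R$ | General $R$ | $R=\infty$ |
|---|---|---|---|---|
| LipsAM | either | $O(1)$ | $O(1)$ | $O(1)$ |
| fills a zero of order 4 | Gaussian | $\sqrt T$ | $\sqrt{T/R}+T^{1/9}$ | $T^{1/9}$ |
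| fills a zero of order 3 | $C_c^\infty$ | $\sqrt T$ | $\sqrt{T/R}+T^{1/18+o(1)}$ | $T^{1/18+o(1)}$ |

Sect. II fixes the setting. Sect. III introduces zero-filling AMs and the deterministic estimate. Sect. IV states the growth laws, Sect. V applies them to convolutional AMs, and Sect. VI concludes. The longer proofs are in the appendices.

## II. STFT and Pointwise Lipschitz Constants

### A. Windows and Redundancy

For $z=(z_1,z_2)\in\mathbb R^2$, let $(\Pi_zf)(\theta)=e^{2\pi\mathrm iz_2\theta}f(\theta-z_1)$. Given a window $g$ with $\|g\|_2=1$, put $g_z=\Pi_zg$ and $Gf(z)=\langle f,g_z\rangle$. We consider two kinds of windows and attach two numbers to each:

- the *Gaussian window* $g(\theta)=2^{1/4}e^{-\pi\theta^2}$, with $k_g=4$ and $\gamma_g=1/9$;
- *compact windows* $g\in C_c^\infty(\mathbb R)$, with $k_g=3$ and $\gamma_g=1/18$.

We write $B(z,r)$ for a closed disc and fix a receptive-field radius $\rho\ge0$. The processed region is $\Omega=[0,T_1)\times[0,T_2)$, with integers $T_1,T_2\ge4(\rho+2)$. It consists of $T=T_1T_2$ unit squares, called *cells*. For a fixed bandwidth, $T$ is proportional to the duration.

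For a redundancy $R\in[1,\infty)$, the *sample points* form the lattice $R^{-1/2}\mathbb Z^2$, and the measure $\mu_R$ gives each of them mass $1/R$. For $R=\infty$, every point is a sample point and $\mu_R$ is Lebesgue measure. Each cell has measure at most $4$.

The map $\mathcal A$ acts on nonnegative functions on the sample points in $\Omega$. Eq. (2) then reads
$$\mathcal D(y)=\int_\Omega\mathcal A(|Gy|)(z)\,\operatorname{sign}(Gy(z))\,g_z\,d\mu_R(z).$$
No tightness of the frame is assumed.

### B. Noisy Inputs

The input is $y=x+n$, where $x$ is deterministic with $\|x\|_\infty\le S$ and $n$ is standard circular complex white noise. We write $Y=Gy$. The sensitivity at $y$ is
$$\operatorname{Lip}_y(\mathcal D)=\sup_{0\ne h\in L^2}\frac{\|\mathcal D(y+h)-\mathcal D(y)\|_2}{\|h\|_2}.$$
The limit superior of the same ratio as $\|h\|_2\to0$ is denoted by $\operatorname{lip}_y(\mathcal D)$. It equals the norm of the Jacobian whenever that exists. Our upper bounds concern the larger quantity $\operatorname{Lip}_y$, and our lower bounds concern the smaller quantity $\operatorname{lip}_y$.

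Constants $c,C>0$ may depend on $g$, $S$, and the parameters named in the definitions and statements. They never depend on $\Omega$, $R$, or the location in the plane.

## III. Zero-filling AMs and Their Implicit Masks

### A. Definitions and Examples

**Definition 1 (Regular AM).** An AM is *regular* if $\mathcal A$ is $L$-Lipschitz in the norm of $L^2(\Omega,\mu_R)$ and
$$\mathcal A(v)(z)\le L\Bigl(1+\sup_{|z'-z|\le\rho}v(z')\Bigr)\quad\text{for all }v,z.$$

Convolutional networks with bounded, compactly supported kernels (integrated against $\mu_R$) and Lipschitz activations are regular, uniformly in $\Omega$ and $R$. The next definition grades the failure of zero preservation.

**Definition 2 (Zero-filling AM).** An AM *fills a zero of order $k$* if there are $\delta>0$ and $f\in L^2$, with $Gf(u)=O(|u|^k)$ as $u\to0$, that have the following property. Whenever $z$ is a sample point with $B(z,\rho)\subset\Omega$ and
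$$\bigl|v(z')-|Gf(z'-z)|\bigr|\le\delta\quad\text{at all sample points }z'\in B(z,\rho),$$
we have $\mathcal A(v)(z)\ge\delta$.

**Example 3 (Bias).** The map $\mathcal A(v)=v+1$ of [1, Example 1] fills zeros of every order, with $f=0$. So does the Griffin–Lim step [14] when its target magnitude is bounded below.

**Example 4 (A test with one signal).** For fixed $R$, consider a continuous shift-invariant network with receptive-field radius $\rho$. It fills a zero of order $k$ as soon as its output at the origin is positive on a single spectrogram $|Gf|$ that vanishes there to order $k$. For the Gaussian window and $k=4$, the Hermite function of degree four is such a test signal.

### B. Reduction to the Mass of the Mask

Every AM multiplies $Y$ by an implicit mask. We denote this mask and its largest mass in a cell $Q\subset\Omega$ by
$$\mathfrak m=\frac{\mathcal A(|Y|)}{|Y|},\qquad M=\max_Q\int_Q\mathfrak m\,d\mu_R.$$

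**Proposition 5.** Suppose that the AM is regular and that $Y\ne0$ $\mu_R$-almost everywhere, which holds almost surely. Then
$$cM-CL\le\operatorname{lip}_y(\mathcal D)\le\operatorname{Lip}_y(\mathcal D)\le C(M+L),$$
where $c$ and $C$ depend only on $g$.

*Proof.* See Appendix A. ∎

This is a nonlinear version of the Carleson criterion for positive Toeplitz operators [11]. Bounding the three factors in (2) separately would involve $\sup\mathfrak m$ in place of $M$. For the bias in Example 3 and $R=\infty$, that supremum is infinite as soon as $Y$ has a zero in $\Omega$.

## IV. Growth of the Lipschitz Constant at Noisy Inputs

### A. Main Result

**Theorem 6 (Growth law).** Consider a regular AM and let $\varepsilon\in(0,1)$. Put $\eta=0$ for the Gaussian window, and fix any $\eta>0$ for a compact window. There are $c,C,T_0$ such that, for all $T\ge T_0$ and $R\in[1,\infty]$, each of the following holds with probability at least $1-\varepsilon$.

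(i) $\operatorname{Lip}_y(\mathcal D)\le C\bigl(\sqrt{T/R}+T^{\gamma_g+\eta}\bigr)$.

(ii) If the AM fills a zero of order $k_g$, then $\operatorname{lip}_y(\mathcal D)\ge c\bigl(\sqrt{T/R}+T^{\gamma_g}\bigr)$.

(iii) If the AM fills a zero of order $1$, then $\operatorname{lip}_y(\mathcal D)\ge c\sqrt{T/R}-C$.

*Proof.* For (ii) and (iii), see Appendix C. For (i), apply (4) below with $1/\alpha=\gamma_g+\eta$ and with $t$ a large multiple of $\sqrt{T/R}+T^{1/\alpha}$. Then sum over the $T$ cells and use Proposition 5. ∎

Part (i) is a robustness certificate for conventional AMs, valid against perturbations of every size. Part (ii) shows that oversampling stops improving the growth rate at about $R=T^{7/9}$ for the Gaussian window and $R=T^{8/9}$ for compact windows.

### B. Tail of the Mass in One Cell

**Theorem 7.** Put $\alpha=9$ for the Gaussian window, and fix any $\alpha\in(0,18)$ for a compact window. For every unit square $Q$ and all $t\ge1$,
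$$c\,t^{-1/\gamma_g}\le\mathbb P\Bigl(\int_Q\frac{dz}{|Y(z)|}>t\Bigr)\le C\,t^{-\alpha}.\tag{3}$$
For every regular AM, every cell $Q$, and all $R\in[1,\infty]$,
$$\mathbb P\Bigl(\int_Q\mathfrak m\,d\mu_R>t\Bigr)\le C\bigl(t^{-\alpha}+R^{-1}t^{-2}\bigr).\tag{4}$$

*Proof.* See Appendix C for the lower bound, and Appendices D and E for the upper bounds. ∎

In particular, for $p>0$ the integral in (3) has a finite $p$th moment if and only if $p<9$ (Gaussian window) or $p<18$ (compact windows).

### C. Origin of the Exponents

The following count is heuristic and is not used in the proofs. If $|Y|\lesssim r^k$ on a disc of radius $r$, that disc contributes about $r^{2-k}$ to the integral in (3). For a given disc, this has probability about $r^{\nu_k}$.

With the Gaussian window, $Y$ is an analytic function times a weight, so it has one free Taylor coefficient per degree. This gives $\nu_k=k(k+1)$. If all Taylor coefficients in two variables are free, then $\nu_k=k(k+1)(k+2)/3$.

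There are $T/r^2$ discs, so the largest contribution of order $k$ is $T^{(k-2)/(\nu_k-2)}$. For $k=3,4,5$, the exponents are $\frac1{10},\frac19,\frac3{28}$ in the first case and $\frac1{18},\frac1{19},\frac3{68}$ in the second. The upper bounds must exclude every other configuration, including nested clusters of zeros and long curved valleys of $|Y|$.

## V. Application to Convolutional AMs

Fix $R<\infty$, and let $W$ be the set of sample points in $B(0,\rho)$. Let $\Phi:\mathbb R_+^W\to\mathbb R_+$ be Lipschitz, and define
$$\mathcal A(v)(z)=\Phi\bigl((v(z+u))_{u\in W}\bigr),$$
with zero padding outside $\Omega$.

**Corollary 8 (Dichotomy).** Exactly one of the following holds.

(i) $\Phi$ vanishes whenever its central argument does. Then $\mathcal D$ is globally Lipschitz, with a constant independent of $T$.

(ii) For every $\varepsilon\in(0,1)$ there are $c,C$ such that, for all large $T$,
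$$c\sqrt T\le\operatorname{lip}_y(\mathcal D)\le\operatorname{Lip}_y(\mathcal D)\le C\sqrt T$$
with probability at least $1-\varepsilon$.

*Proof.* The AM is regular, uniformly in $\Omega$. In case (i) it is a LipsAM, so $\mathcal D_{\mathcal A}$ is $L$-Lipschitz by [1]. The operator $G$ is bounded by (5) below.

Otherwise, $\Phi(b)>0$ for some $b$ with $b_0=0$. Finitely many lattice time-frequency shifts of a nonzero $L^2$ function are linearly independent [15]. Hence some $f\in L^2$ has $Gf(u)=b_u$ for all $u\in W$. By continuity of $\Phi$, the AM fills a zero of order $1$, and Theorem 6(i) and (iii) apply. ∎

## VI. Conclusion

We determined how far noise and STFT synthesis repair an AM that fills zeros. At fixed redundancy the sensitivity grows like $\sqrt T$. With unlimited redundancy it still grows, and the exponent depends on the window. The zero-preserving design of [1] thus changes the behavior at typical inputs as well as in the worst case.

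For compact windows, our upper and lower bounds on the second term differ by a factor $T^\eta$, which we have not removed. We have not treated real-valued noise or windows of finite smoothness, such as the Hann window.

## Appendix A. Proof of Proposition 5

The STFT satisfies $\|Gh\|_{L^2(\mathbb R^2)}=\|h\|_2$ and $|Gh|\le|Gh|*|Gg|$, and $Gg$ decays rapidly [16]. By the Cauchy–Schwarz inequality, $|Gh|^2\le C\,|Gh|^2*|Gg|$. Hence
$$\sum_Q\sup_Q|Gh|^2\le C\|h\|_2^2.\tag{5}$$
With $H=Gh$, write $\mathcal D_{\mathcal A}(Y+H)-\mathcal D_{\mathcal A}(Y)=I_1+I_2$, where
$$I_1=\bigl(\mathcal A(|Y+H|)-\mathcal A(|Y|)\bigr)\operatorname{sign}(Y+H),$$
$$I_2=\mathcal A(|Y|)\bigl(\operatorname{sign}(Y+H)-\operatorname{sign}Y\bigr).$$
By (5), $\|G^{\mathsf H}I_1\|_2\le CL\|h\|_2$. Also $|I_2|\le2\mathfrak m|H|$, so for every $h'\in L^2$,
$$|\langle G^{\mathsf H}I_2,h'\rangle|\le2M\sum_Q\sup_Q|Gh|\,\sup_Q|Gh'|\le CM\|h\|_2\|h'\|_2.$$
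This proves the upper bound.

For the lower bound, take $h=\tau\zeta g_w$ with $\zeta\in\{1,\mathrm i\}$ and $\tau\downarrow0$. The sign function is a subgradient of the modulus, so $\operatorname{Re}(I_2\overline H)\ge0$. Where $Y\neq0$,
$$\tau^{-2}\operatorname{Re}(I_2\overline H)\to\mathfrak m\,\bigl(\operatorname{Im}(\zeta\,Gg_w\,\overline{\operatorname{sign}Y})\bigr)^2.$$
Apply Fatou's lemma to $\operatorname{Re}\langle G^{\mathsf H}I_2,h\rangle$ and add the two choices of $\zeta$. This gives
$$2\operatorname{lip}_y(\mathcal D)\ge\int_\Omega\mathfrak m\,|Gg_w|^2\,d\mu_R-CL.$$
We have $|Gg_w|^2\ge1/2$ on a disc of fixed radius about $w$, and a bounded number of such discs cover a cell. The lower bound follows. ∎

## Appendix B. Local Structure of the STFT

Let $\mathcal J_k=\operatorname{span}\{\theta^jg^{(i)}:i+j<k\}$. This is the span of the derivatives of $u\mapsto g_u$ at $0$ of order less than $k$. Thus $Gf(u)=O(|u|^k)$ if and only if $f\perp\mathcal J_k$.

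**Lemma 9.** (a) For the Gaussian window, $\dim\mathcal J_k=k$. For a compact window and $k\le4$, $\dim\mathcal J_k=k(k+1)/2$.

(b) For $1\le k\le k_g$ and fixed $D$, we have $\operatorname{dist}(g_u,\mathcal J_k)\ge c|u|^k$ whenever $|u|\le D$.

*Proof.* For the Gaussian window, $\mathcal J_k$ consists of $g$ times the polynomials of degree less than $k$.

A compact window satisfies no nontrivial equation $\sum_{i=0}^3p_ig^{(i)}=0$ in which $p_0$ is entire and $p_i$ is a polynomial of degree at most $3-i$ for $i\ge1$. To see this, let $a<b$ be the extreme points of $\operatorname{supp}g$. All derivatives of $g$ vanish at both.

An equation of order zero would force $g=0$. If the order is positive and the leading coefficient is nonzero at $a$ or $b$, uniqueness for linear differential equations makes $g$ vanish near that point, a contradiction. Otherwise the order is one, and $p_1$ has simple zeros at $a$ and $b$. Then $|g'(\theta)|\le C|g(\theta)|/(\theta-a)$ near $a$, and Grönwall's inequality gives
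$$|g(\theta)|\le|g(\theta')|\Bigl(\frac{\theta-a}{\theta'-a}\Bigr)^{C}\to0\quad(\theta'\downarrow a),$$
again a contradiction. This proves (a).

For (b), the $k$th derivative of $u\mapsto g_u$ at $0$ in any unit direction $e$ lies outside $\mathcal J_k$. For compact windows this follows from (a). For the Gaussian window, this derivative is $g$ times a polynomial with leading term $(2\pi(e_1+\mathrm ie_2)\theta)^k$. Taylor's formula now gives (b) for small $u$.

By compactness, it remains to check that $g_u\notin\mathcal J_k$ for $u\ne0$. For the Gaussian window, $g_u/g$ is not a polynomial. For a compact window and $u_1\ne0$, the support of $g_u$ is not contained in that of $g$. If $u_1=0$, membership would give an equation of the kind excluded above. ∎

Define the local field $Y_w(u)=\langle y,\Pi_wg_u\rangle$, so that $|Y_w(u)|=|Y(w+u)|$. The process $\Pi_w^*n$ is again white noise, and $\|\Pi_w^*x\|_\infty\le S$. By Sobolev embedding, each $C^K$ norm of $Y_w$ on a fixed disc has all moments bounded uniformly in $w$.

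We choose an orthonormal system $\phi_0=g,\phi_1,\dots$ such that $\mathcal J_1,\dots,\mathcal J_4$ are spanned by initial segments. For the Gaussian window, take the Hermite functions. For a compact window, take a basis of $L^2(I)$ contained in $C_c^\infty(I)$, where the bounded open interval $I$ contains $\operatorname{supp}g_u$ for all $|u|\le\rho+2$.

For fixed $w$, the coefficients $c_j(w)=\langle y,\Pi_w\phi_j\rangle$ are independent complex Gaussians of variance $1$, with means bounded by $S\|\phi_j\|_1$. Let $P_m$ be the projection onto the span of $\phi_0,\dots,\phi_{m-1}$. Then
$$Y_w=\sum_{j<m}c_j(w)\,G\phi_j+Y_w^{(m)},\qquad Y_w^{(m)}(u)=\langle y,\Pi_w(\mathrm{Id}-P_m)g_u\rangle,\tag{6}$$
and $Y_w^{(m)}$ is independent of $(c_j(w))_{j<m}$.

The expansions of $g_u$ and of its $u$-derivatives converge in $L^1\cap L^2$, uniformly for $|u|\le\rho+2$. Indeed, Hermite expansions converge in the Schwartz topology, and in the compact case $I$ is bounded. Sobolev embedding therefore gives
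$$\sup_w\mathbb E\,\|Y_w^{(m)}\|_{C^4(B(0,\rho+1))}\to0\quad(m\to\infty).\tag{7}$$

## Appendix C. Proof of the Lower Bounds

Let $k\in\{1,k_g\}$, $f\perp\mathcal J_k$, and $\delta>0$. Put $\nu=2\sum_{l=1}^k\dim\mathcal J_l$. By Lemma 9, $\nu=2$ for $k=1$, and $\nu=20$ for $k=k_g$ with either kind of window.

Call a point $w$ *$r$-deep* if every $z\in B(w,r)$ satisfies
$$|Y(z)|\le C_1r^k\quad\text{and}\quad\sup_{|u|\le\rho}\bigl||Y(z+u)|-|Gf(u)|\bigr|\le\delta.$$

**Lemma 10.** For $\varepsilon\in(0,1)$, there are $C_1,K_0\ge1$ and $r_0>0$ with the following property. Let $r\le r_0$ and $r\le s\le1$. If $k=1$, assume also that $(r/s)^2\log(2/s)\le1$. Then every finite set $\Lambda\subset s\mathbb Z^2$ with $|\Lambda|r^\nu\ge K_0$ contains an $r$-deep point with probability at least $1-\varepsilon$.

*Proof.* Let $d=\dim\mathcal J_k$. For $j<d$, let $o_j$ be the largest $l\geq0$ with $\phi_j\perp\mathcal J_l$. Then $G\phi_j(u)=O(|u|^{o_j})$ and $2\sum_{j<d}(k-o_j)=\nu$.

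Choose $m\ge d$ so large that $|Gf-GP_mf|\le\delta/5$ on $B(0,\rho+1)$, and that the norm in (7) exceeds $\delta/5$ with probability at most $\varepsilon/4$. Let $E_w$ be the event
$$|c_j(w)|\le r^{k-o_j}\ \ (j<d),\qquad|c_j(w)-\langle f,\phi_j\rangle|\le\frac{\delta}{5m}\ \ (d\le j<m).$$
Then $cr^\nu\le\mathbb P(E_w)\le Cr^\nu$.

Suppose that $E_w$ holds and that the norm in (7) is at most $\delta/5$. Each term of (6) is then $O(r^k)$ on $B(0,r)$, since the terms with $j\ge d$ and the remainder vanish to order $k$. As $|G\phi_j|\le1$, we also have $|Y_w-Gf|\le dr+3\delta/5$ on $B(0,\rho+1)$. By continuity of $Gf$, the point $w$ is $r$-deep when $r_0$ is small.

Let $Z=\sum_{w\in\Lambda}\mathbf 1_{E_w}$. We bound its variance by splitting pairs at a large constant distance $D$.

First let $0<|w-w'|\le D$. The event $E_{w'}$ implies $|Y_w(w'-w)|\le r^k$. Given $(c_j(w))_{j<d}$, this Gaussian variable has variance at least $c|w-w'|^{2k}$, by Lemma 9(b). Hence
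$$\mathbb P(E_w\cap E_{w'})\le Cr^\nu\bigl(r/|w-w'|\bigr)^{2k}.$$
By the assumptions on $r$ and $s$, the sum over such $w'$ is at most $Cr^\nu$.

Next let $|w-w'|>D$. The cross-covariances of $(c_j(w))_{j<m}$ and $(c_j(w'))_{j<m}$ are $O(|w-w'|^{-3})$. On the bounded sets in question, the joint density is therefore at most $1+C|w-w'|^{-3}$ times the product of the two marginal densities. The covariances of the indicators sum over $w'$ to at most $Cr^{2\nu}s^{-2}\le Cr^\nu$.

Thus
$$\operatorname{Var}Z\le C\,\mathbb EZ.\tag{8}$$
Let $Z'$ count the $w\in\Lambda$ for which $E_w$ holds but the norm in (7) exceeds $\delta/5$. By independence, $\mathbb EZ'\le(\varepsilon/4)\mathbb EZ$. For large $K_0$, Markov's and Chebyshev's inequalities give $Z'<\frac12\mathbb EZ<Z$ with probability at least $1-\varepsilon$. ∎

*Proof of Theorem 6(ii) and (iii).* Take $f,\delta$ from Definition 2. Let $\Lambda$ consist of the points of $s\mathbb Z^2$ at distance at least $\rho+2$ from the complement of $\Omega$. Then $|\Lambda|\ge T/(16s^2)$. If $w\in\Lambda$ is $r$-deep, then $\mathfrak m\ge\delta/(C_1r^k)$ at all sample points in $B(w,r)$.

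If $R\le T$, take $k=1$, $s=R^{-1/2}$, and $r^2=16K_0/(RT)$. Lemma 10 applies for large $T$. The deep point is itself a sample point, so
$$M\ge c/(Rr)\ge c\sqrt{T/R}.$$
Proposition 5 gives (iii), which is trivial for $R>T$.

If $R\ge T^{1/9}$, take $k=k_g$ and $s=r=(16K_0/T)^{1/18}$. Then $r\ge R^{-1/2}$, so $\mu_R(B(w,r))\ge r^2/2$. This disc meets at most four cells, and hence
$$M\ge cr^{2-k_g}\ge cT^{\gamma_g}.$$

An AM that fills a zero of order $k_g$ also fills one of order $1$. If $\sqrt{T/R}\ge T^{\gamma_g}$, the first case applies, and otherwise the second does. Proposition 5 gives (ii). ∎

*Proof of the lower bound in (3).* Take $k=k_g$, $f=0$, and $s=r$. Let $\Lambda$ be the set of grid points $w$ with $B(w,r)\subset Q$. Then $\mathbb EZ$ is of order $r^{18}$. The proof of (8) did not use the size of $\Lambda$, so
$$\mathbb P(Z>Z')\ge\frac{(\mathbb E(Z-Z'))^2}{\mathbb EZ^2}\ge cr^{18}.$$
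On this event, $\int_Q|Y|^{-1}\ge cr^{2-k_g}$. Since $18/(k_g-2)=1/\gamma_g$, the claim follows. ∎

## Appendix D. Upper Bounds for the Gaussian Window

We use the following form of the classical minimum-modulus argument.

**Lemma 11.** Let $F\not\equiv0$ be entire, and put $\kappa=\max_{|v|\le11}|F|/\max_{|v|\le1}|F|$. Then $F$ has at most $\log_2\kappa$ zeros in $B(0,4)$. If $|u|\le1$ and $F$ has no zero at distance less than $r>0$ from $u$, then
$$|F(v)|\le\kappa^C|F(u)|\quad\text{whenever }|v|\le1\text{ and }|v-u|\le2r.$$

*Proof.* Let $v_0$ maximize $|F|$ on $B(0,1)$. Jensen's formula on $B(v_0,10)$ bounds the number of zeros in $B(v_0,5)$ by $\log_2\kappa$.

On the open disc of radius $4$, write $F=F_0\prod_ab_a$, where $F_0$ is zero-free and $b_a(v)=4(v-a)/(16-\bar av)$. The harmonic function $\log(\max_{B(0,4)}|F|/|F_0|)$ is nonnegative, and it is at most $\log\kappa$ at $v_0$. Harnack's inequality gives $|F_0(v)|\le\kappa^C|F_0(u)|$.

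For each zero $a$, we have $|v-a|\le3|u-a|$, so $|b_a(v)|\le5|b_a(u)|$. There are at most $\log_2\kappa$ such factors. ∎

Identify $u\in\mathbb R^2$ with $u_1-\mathrm iu_2$. The Bargmann transform [16, Sect. 3.4] gives
$$|Y(w+u)|=e^{-\pi|u|^2/2}|F_w(u)|,\qquad F_w(u)=\sum_{j\ge0}c_j(w)\sqrt{\pi^j/j!}\;u^j.$$
Define
$$U(z)=1+\max_{B(z,\rho+1)}|Y|,\qquad X_w=\Bigl(2+\max_{B(0,\rho+11)}|F_w|\Bigr)\Bigl(1+\frac1{\max_{B(0,1)}|F_w|}\Bigr).$$
Then $X_w\ge2$, so powers of $X_w$ absorb constants. Moreover, $X_w$ bounds the ratio $\kappa$ of $F_w$, and $U(z)\le X_w$ for $|z-w|\le1$.

For every $q>0$, we have
$$\mathbb E\bigl[X_w^q\mid c_0,\dots,c_4\bigr]\le C_q\Bigl(1+\sum_{j\le4}|c_j|\Bigr)^q.\tag{9}$$
For the first factor of $X_w$, split off the terms of degree at most $4$. For the second, Cauchy's estimate gives $\max_{B(0,1)}|F_w|\ge\sup_{j>4}|c_j|\sqrt{\pi^j/j!}$. This supremum has all negative moments, because the $c_j$ are independent with bounded densities.

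The Gaussian density absorbs the polynomial in (9). Hence every subfamily of $c_0,\dots,c_4$ has a bounded density under the weight $X_w^q$. The same holds for subfamilies of $c_1,\dots,c_4$ conditionally on $c_0=0$.

**Step 1: the integral.** We show that
$$\mathbb P\Bigl(\int_QU|Y|^{-1}dz>t\Bigr)\le Ct^{-9}.\tag{10}$$
If no zero of $Y$ is at distance less than $1$ from $z$, Lemma 11 applied to $F_z$ gives $U(z)/|Y(z)|\le X_z^C$. The integral over such $z\in Q$ has a bounded ninth moment.

For any other $z$, let $w$ be a nearest zero and put $r=|z-w|$. Lemma 11 applied to $F_w$, together with Cauchy's estimate, gives
$$\max_{1\le j\le4}|c_j(w)|r^j\le X_w^C\,|Y(z)|.$$
These $z$ therefore contribute at most $\sum_wX_w^CJ_w$, where
$$J_w=\int_0^\infty\frac{r\,dr}{\max_{1\le j\le4}|c_j(w)|r^j}$$
and $w$ runs over the zeros in the $1$-neighborhood $Q'$ of $Q$. Since $Q'\subset B(w,4)$ for each such $w$, the number of terms is at most $X_w$. The sum is thus at most $\max_wX_w^{C_0}J_w$ for a constant $C_0$.

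The weighted Kac–Rice formula [17, Ch. 6] states that, for nonnegative weights $H_w$ determined by the field,
$$\mathbb E\sum_{w\in Q',\,Y(w)=0}H_w=\int_{Q'}\mathbb E\bigl[H_w\,|\det\nabla Y(w)|\bigm|Y(w)=0\bigr]\,p_{Y(w)}(0)\,dw.$$
Here $Y(w)=c_0(w)$ has density $p_{Y(w)}\le1/\pi$, and $|\det\nabla Y(w)|=\pi|c_1(w)|^2$ at a zero. It therefore suffices to prove
$$\mathbb E\bigl[|c_1|^2\,\mathbf 1\{X_w^{C_0}J_w>t\}\bigm|c_0=0\bigr]\le Ct^{-9}.\tag{11}$$

For $t>0$ and $l\in\mathbb Z$, put $r_l=2^lt^{-1/2}$. Then $J_w\le2\sum_lr_l^2/\max_j|c_j|r_l^j$. If $J_w>t$, some term is at least $ct/(1+l^2)$, which means that
$$|c_j|\le b_j:=C(1+l^2)\,2^{(2-j)l}\,t^{(j-4)/2}\qquad(1\le j\le4).$$
Given $c_0=0$, the measure of this event under the weight $|c_1|^2X_w^q$ is at most
$$C_q\,b_1^4b_2^2b_3^2\min(1,b_4^2)\le C_q(1+l^2)^{10}\,4^{-|l|}\,t^{-9}.$$
Summing over $l$ gives $\mathbb E[|c_1|^2X_w^q\mathbf 1\{J_w>t\}\mid c_0=0]\le C_qt^{-9}$ for all $t>0$. Finally,
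$$\mathbf 1\{X_w^{C_0}J_w>t\}\le\sum_{i\ge1}2^{-iq}X_w^q\,\mathbf 1\{J_w>2^{-(i+1)C_0}t\}.\tag{12}$$
Taking $q=9C_0+1$ proves (11) and hence (10). This gives the upper bound in (3), and also (4) for $R=\infty$.

**Step 2: the lattice sum.** Put $s=R^{-1/2}$. Consider the disjoint open discs of radius $s/2$ about the sample points $\lambda\in Q$. If such a disc contains no zero, the mean value property of $1/F_\lambda$ gives
$$s^2\,\mathfrak m(\lambda)\le\frac{4L}\pi\int_{B(\lambda,s/2)}U|Y|^{-1}dz.$$
These points are controlled by (10), applied to $Q$ and its eight neighbors.

Each remaining disc contains a zero. By Lemma 11, their number is at most $X_\lambda$ for every sample point $\lambda\in Q$. They contribute at most $L\max_\lambda X_\lambda^2/(R|c_0(\lambda)|)$.

By (9), $\mathbb E[X_\lambda^q\mathbf 1\{|c_0(\lambda)|\le\sigma\}]\le C_q\sigma^2$ for all $\sigma>0$. Splitting as in (12), each term of the maximum exceeds $t/L$ with probability at most $C(Rt)^{-2}$. There are at most $4R$ terms, and (4) follows. ∎

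## Appendix E. Upper Bounds for Compact Windows

The field is no longer analytic, and its sublevel sets may be long and curved. We first find a tube inside a sublevel set, and then bound the probability of a tube by testing nine points. The passage to Taylor polynomials follows Yomdin's method [12]. Divided differences are a standard tool for Gaussian vectors at nearby points; see, e.g., [13].

For $0<\tau\le\ell$, an *$(\ell,\tau)$-tube* is the open $\tau$-neighborhood of a connected set whose diameter lies in $[\ell,2\ell]$.

**Lemma 12.** Let $p$ be a complex polynomial of degree at most $K$ in two real variables. Let $\Sigma$ be the intersection of $\{|p|<1\}$ with an open square of side at most $1$. If $\Sigma$ has area at least $V>0$, it contains an $(\ell,\tau)$-tube, where $\ell,\tau$ are powers of two and
$$\ell\tau\ge c_KV/\log(2/V).$$

*Proof.* For $\tau>0$, let $\Gamma_\tau=\{z:\operatorname{dist}(z,\mathbb R^2\setminus\Sigma)=\tau\}$. This set has empty interior. By the Tarski–Seidenberg theorem, it is semialgebraic with complexity bounded in terms of $K$. It therefore has at most $C$ components, and almost every line meets it in at most $C$ points [12]. By Crofton's formula, the length of each component is at most $C$ times its diameter. In particular, $\operatorname{length}(\Gamma_\tau)\le C$.

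The coarea formula gives $V\le\int_0^1\operatorname{length}(\Gamma_\tau)\,d\tau$. The range $\tau\le V/(2C)$ contributes at most $V/2$. Hence $\tau\operatorname{length}(\Gamma_\tau)\ge cV/\log(2/V)$ for some $\tau$.

Some component of this $\Gamma_\tau$ has a diameter $\ell$ with $\ell\tau\ge cV/\log(2/V)$, and its open $\tau$-neighborhood lies in $\Sigma$. If $\ell<\tau$, we use instead an open disc of radius $\tau$ in $\Sigma$, which contains a $(\tau,\tau/2)$-tube. Finally, round both parameters down to powers of two. ∎

**Lemma 13 (Nine-point estimate).** There is $\ell_0>0$ such that, for $0<\tau\le\ell\le\ell_0$ and $\sigma>0$,
$$\mathbb P\bigl(\{z\in Q:|Y(z)|\le\sigma\}\text{ contains an }(\ell,\tau)\text{-tube}\bigr)\le C\Bigl(\frac{\sigma}{\ell\tau}\Bigr)^{18}.$$

*Proof.* The connected set projects onto an interval longer than $\ell/2$ on one coordinate axis. We treat the second axis, the other case being symmetric. The interval contains four consecutive multiples of $\ell/10$. At each of these heights, the tube contains a horizontal open segment of length $2\tau$.

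Let $\Delta=\{(i,j):i,j\ge0,\ i+j\le3,\ i\le2\}$. It has $3,3,2,1$ elements with $j=0,1,2,3$, respectively. There are a point $w\in(\ell/10)\mathbb Z^2$ within distance $1$ of $Q$ and numbers $a_0,\dots,a_3\in(\tau/2)\mathbb Z\cap[-4\ell,4\ell]$ such that
$$|Y_w(u_{ij})|\le\sigma,\qquad u_{ij}=\bigl(a_j+i\tau/2,\ j\ell/10\bigr),\quad(i,j)\in\Delta.\tag{13}$$
The number of choices of $(w,a_0,\dots,a_3)$ is at most $C\ell^{-2}(\ell/\tau)^4$. Fix one of them.

Since $\dim\mathcal J_4=10$, there are $f_\beta\in\mathcal J_4$ with $Gf_\beta(u)=u^\beta+O(|u|^4)$ for $\beta\in\Delta$. Projecting the white noise $\Pi_w^*n$ onto their span gives
$$Y_w=\sum_{\beta\in\Delta}\zeta_\beta\,Gf_\beta+Y',$$
where $\zeta$ has a fixed bounded density on $\mathbb C^9$ and is independent of $Y'$. Hence (13) has probability at most $C\sigma^{18}|\det\mathbf A|^{-2}$, where $\mathbf A=(Gf_\beta(u_{ij}))$ is a $9\times9$ matrix.

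Replace $Gf_\beta$ by $\ell^{-|\beta|}Gf_\beta(\ell\,\cdot)$ and $u_{ij}$ by $u_{ij}/\ell$. Since $\sum_{\beta\in\Delta}|\beta|=17$, this extracts a factor $\ell^{17}$ from the determinant. The new functions equal $u^\beta+O(\ell)$ in $C^2(B(0,6))$.

Next replace the values on each horizontal line by their successive divided differences. This extracts Vandermonde factors with product $4(\tau/2\ell)^7$. The remaining matrix has bounded entries and is within $O(\ell)$ of the corresponding matrix for the monomials.

The monomial matrix has a nonzero determinant that does not depend on the $a_j$ or on $\tau/\ell$. To see this, replace $u_1^iu_2^j$ by $u_1^i\prod_{0\le l<j}(u_2-l/10)$, which is a unitriangular change of basis. The matrix becomes block triangular with respect to $j$. Its $j$th diagonal block is $j!/10^j$ times a unitriangular matrix.

For small $\ell_0$, we obtain $|\det\mathbf A|\ge c\,\ell^{10}\tau^7$. The union bound gives
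$$C\ell^{-2}(\ell/\tau)^4\cdot\sigma^{18}\ell^{-20}\tau^{-14}=C\sigma^{18}(\ell\tau)^{-18}.\qquad∎$$

We now prove the upper bounds in Theorem 7. Fix a small $\eta>0$, put $K=\lceil20/\eta\rceil$, and let $t$ be large. Let $w$ be the center of $Q$, and put $N=1+\|Y_w\|_{C^K(B(0,\rho+3))}$. Outside an event of probability $Ct^{-18}$, we have $N\le t^\eta$. We work on this set.

**Step 1: the integral.** Since $Y(z)$ has density at most $1/\pi$,
$$\mathbb E\int_Q|Y|^{-1}\mathbf 1\{|Y|\le t^{-18}\}\,dz\le2t^{-18}.$$
Outside a further event of probability $2t^{-18}$, this part of the integral is at most $1$. The part where $|Y|>1$ is also at most $1$. If $\int_Q|Y|^{-1}>t$, there is therefore a power of two $\sigma\in[t^{-18},1]$ for which $\{z\in Q:|Y(z)|\le\sigma\}$ has area at least $c\sigma t/\log t$.

Divide $Q$ into $\lceil t^\eta\rceil^2$ equal squares. In one of them, this set has area at least $c\sigma t^{1-2\eta}/\log t$. On that square, a Taylor polynomial $p$ of degree less than $K$ approximates $Y_w(\cdot-w)$ within $Ct^{\eta-20}\le\sigma$. Within the square,
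$$\{|Y|\le\sigma\}\subset\{|p|<3\sigma\}\subset\{|Y|\le4\sigma\}.$$
By Lemma 12, the last set contains an $(\ell,\tau)$-tube with $\ell\tau\ge\sigma t^{1-3\eta}$ and $t^{-18}\le\tau\le\ell\le2t^{-\eta}$. There are $O(\log^3t)$ possible triples $(\sigma,\ell,\tau)$. Lemma 13 gives
$$\mathbb P\Bigl(\int_Q|Y|^{-1}dz>t\Bigr)\le Ct^{-18+55\eta}.\tag{14}$$
Since $\eta$ is arbitrary, this proves the upper bound in (3). Since $\mathfrak m\le LN/|Y|$ on $Q$, it also proves (4) for $R=\infty$.

**Step 2: the lattice sum.** Put $s=R^{-1/2}$ and $\sigma=st^{-2\eta}$. We bound $N\sum_\lambda s^2/|Y(\lambda)|$, where $\lambda$ runs over the sample points in $Q$.

If $|Y(\lambda)|>\sigma$, then on $\lambda+[0,s)^2$ we have
$$|Y|\le|Y(\lambda)|+2sN\le3t^{3\eta}|Y(\lambda)|.$$
Such points contribute at most $3t^{4\eta}$ times the integral of $|Y|^{-1}$ over four unit squares. By (14), this exceeds $t/2$ with probability at most $Ct^{-18+127\eta}$.

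For the other points, put $b_\lambda=s^2|Y(\lambda)|^{-1}\mathbf 1\{|Y(\lambda)|\le\sigma\}$. If $N\sum_\lambda b_\lambda>t/2$, then
$$\max_\lambda Nb_\lambda>t/4\qquad\text{or}\qquad N^2\sum_{\lambda\ne\lambda'}b_\lambda b_{\lambda'}\ge t^2/8.\tag{15}$$

By Gaussian regression, $Y_w=Y(\lambda)\chi+Y''$, where $\chi$ is deterministic with bounded $C^K$ norm and $Y''$ is independent of $Y(\lambda)$. When $|Y(\lambda)|\le1$, it follows that $N\le N_\lambda$, where $N_\lambda$ is independent of $Y(\lambda)$ and $\mathbb EN_\lambda^2\le C$. The first event in (15) thus has probability at most
$$\sum_\lambda\mathbb E\bigl(4s^2N_\lambda/t\bigr)^2\le Cs^2t^{-2}.$$

By Lemma 9(b) with $k=1$, the density of $(Y(\lambda),Y(\lambda'))$ is at most $C|\lambda-\lambda'|^{-2}$. Hence
$$\mathbb E\sum_{\lambda\ne\lambda'}b_\lambda b_{\lambda'}\le Cs^4\sigma^2\sum_{\lambda\ne\lambda'}|\lambda-\lambda'|^{-2}\le C\sigma^2\log(2/s).$$
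On $\{N\le t^\eta\}$, the second event in (15) therefore has probability at most $Cs^2t^{-2-2\eta}\log(2/s)$. This is at most $Cs^2t^{-2}$ if $s\ge t^{-18}$, and at most $Ct^{-18}$ otherwise. Adding the bounds and choosing $\eta$ small proves (4). ∎
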